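\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\PDA}{\textup{\textsc{P-DA}}}
\newcommand{\M}{\mathcal M}
\newcommand{\E}{\mathbb E}
\setlist{topsep=3pt,itemsep=1pt,parsep=0pt}

\title{Deferred Acceptance Is the Unique Equilibrium Outcome\\ of Decentralized Dynamic Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study strategic players in a decentralized dynamic matching market with $K$ arms. Players come and go without notice, share no clock, and see only whether their own proposals are accepted. Both sides may find some partners unacceptable, and an arm may change whom it is willing to accept. A protocol is an \emph{ex-post equilibrium} if, in every instance, no player can gain more than $o(T)$ in $T$ rounds by deviating. We prove that such equilibria exist and that they all have the same outcome. First, every ex-post equilibrium, randomized or not, realizes the player-optimal stable matching (POSM) in all but $o(T)$ rounds. Stability is not assumed; it follows from the players' incentives. Second, we construct a deterministic ex-post equilibrium that uses no leader and no synchronization.

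We also determine the cost of tracking the POSM in this market. For fixed $K$ and $S\ge3$ events at arbitrary times, the optimal number of mismatched rounds is $\Theta(S^{1/3}T^{2/3})$, even for obedient players. For any $1\le\lambda\le T/S$, our protocol can be tuned to come within a factor $O(\lambda^{1/3})$ of this optimum, while a deviator gains at most the order of that cost plus $T/\lambda$.
\end{abstract}

\section{Introduction}

Deferred acceptance (DA) computes the player-optimal stable matching (POSM) of a two-sided market~\cite{GS62}, and a clearinghouse that runs it gives the players no reason to misreport~\cite{DF81,Rot82}. Chen, Gao and Zhang~\cite{CGZ26} recently showed that the POSM can be maintained with no clearinghouse. In their model, players arrive and depart unannounced, have no common clock, and learn only whether their own proposals succeed. Their protocol \textsc{SC-DA} misses the POSM in $O(t_*+K^2\log T)$ of the first $T$ rounds, where $K$ is the number of arms and $t_*$ is the time of the last event. This guarantee presumes that the players do as they are told. Without a clearinghouse, nobody enforces the protocol, and nobody selects the POSM as the goal in the first place. We ask which outcomes self-interested players can sustain in such a market.

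Two toy examples show that the strategy-proofness of DA does not carry over. First, let players $x$ and $h$ both prefer arm $1$ to arm $0$, while arm $1$ prefers $h$ and arm $0$ prefers $x$. The POSM gives $x$ arm $0$. Under \textsc{SC-DA}, a new player stays at arm $0$ until it has been accepted there at least twice in a row. By alternating between the arms, $x$ keeps $h$ there forever and takes arm $1$ in half of the rounds. Second, suppose the players simply move down their lists when rejected. Player $j$ holds arm $b$, which ranks $x\succ j\succ h$. Player $h$ will arrive later and prefers $b$ to $a$. Player $x$ wants only $a$, which prefers $h$. If $x$ visits $b$ for one round, then $j$ leaves for good, $h$ settles at $b$, and $x$ keeps $a$ forever.

The obstacle is that a short visit by a deviator looks like an honest arrival followed by a departure. The other players must react to real events, and each reaction leaves an arm unguarded for a while. Signals sent through collisions do not obviously help, since a deviator can add collisions of its own. Our protocol therefore never tries to synchronize the players.

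\subsection{Our Contributions}

We extend the known-preference model of~\cite{CGZ26} by outside options. A player may find some arms unacceptable, and an arm admits only the players above a cutoff, which may change over time. Below, $O_K(\cdot)$ hides a factor polynomial in $K$.

\paragraph{Uniqueness.}
Every ex-post equilibrium realizes the POSM in all but $o(T)$ rounds (Theorem~\ref{thm:unique}). Repeated games with patient players usually have many equilibrium outcomes. Here no other stable matching, no Pareto improvement on the POSM, and no time-sharing arrangement can be sustained. The proof uses the outside options, and we do not claim the result for the class of complete-list markets alone.

\paragraph{Existence.}
We develop Persistent Deferred Acceptance (\PDA). In a version that knows only $K$, both the mismatch cost and the gain from any unilateral deviation are $O(t_*\log T)+O_K(T^{3/4})$ (Theorem~\ref{thm:equilibrium}). The deviator may know the instance and observe the entire history. The guarantee holds in particular in the model of~\cite{CGZ26}. There \textsc{SC-DA} has a smaller cost when everyone obeys, but it is not an equilibrium.

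\paragraph{Optimal cost under continuing churn.}
A bound in terms of $t_*$ says nothing when an event occurs late. With $S$ events at arbitrary times, \PDA{} can be tuned to have mismatch cost $O_K((\lambda S)^{1/3}T^{2/3})$ and gain $O_K((\lambda S)^{1/3}T^{2/3}+T/\lambda)$ (Theorem~\ref{thm:main}). Every protocol has mismatch cost $\Omega(S^{1/3}T^{2/3})$ (Theorem~\ref{thm:lower}). So the optimal cost is determined for fixed $K$, and a sublinear gain requires only an arbitrarily slowly growing factor on top of it. For a bounded number of events, we place the smallest possible gain between $T^{2/3}$ and $T^{3/4}$. Its exact exponent remains open.

\subsection{Related Work}

\paragraph{Incentives in decentralized matching.}
The closest work is~\cite{CGZ26}, whose information structure and cost measure we adopt. It does not consider incentives. The incentive guarantees that we know for matching bandits concern static markets with a common clock. The guarantees of~\cite{SBS21,LRMJ21} require all arms to share one ranking, and~\cite{LRMJ21} shows that its algorithm can be manipulated otherwise. Kong and Li~\cite{KL24} allow general rankings and show that misreporting cannot improve a player's final arm, with publicly observed matches. These papers also learn utilities, which we do not. Our solution concept is a form of the learning equilibrium of~\cite{BT04}.

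\paragraph{Non-cooperative foundations of stability.}
Haeringer and Wooders~\cite{HW11} characterize the equilibria of sequential offer games with complete information. Stable matchings can be supported as stationary equilibria of dynamic offer games~\cite{GNO24}, and repetition can also sustain payoffs that no stable matching gives~\cite{Liu23}. Ferdowsian, Niederle and Yariv~\cite{FNY25} study incomplete information with aligned preferences, where unique implementation requires stringent conditions. We allow arbitrary preferences, but use a more demanding ex-post notion and non-strategic arms. Unlike the classical characterization of DA as the only stable strategy-proof rule~\cite{AB94}, Theorem~\ref{thm:unique} does not assume stability. Its first step resembles a reputation argument~\cite{FL89}. Its second adapts the truncation arguments showing that no strategy-proof mechanism dominates DA~\cite{APR09,Erd14}.

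\paragraph{Tools.}
We use the fixed-point description of stable matchings and the idea of cumulative offers~\cite{Ada00,HM05}. Lemma~\ref{lem:reentry} is a version of the fact that the last player to enter a market obtains its best stable partner~\cite{BR02}. Lemma~\ref{lem:chain} is related to the break-marriage operation~\cite{MW71} and to the description of a player's menu in~\cite{GHT23}. We prove both in the form needed. The counting behind our lower bound is familiar from the synchronization of sleeping radios~\cite{BKO12}.

\section{Preliminaries}

\subsection{Dynamic Market and Stable Matching}

There are $K\ge2$ arms $0,\dots,K-1$ and rounds $t=1,2,\dots$. Each player is active during an interval of rounds, and at most $K$ players are active at once. Player $i$ has distinct utilities $\mu_{i,a}\in[-1,1]\setminus\{0\}$ for the arms, and utility $0$ for being unmatched. Its \emph{list} consists of the $\ell_i\ge1$ arms of positive utility, best first. Each arm $a$ has a fixed strict ranking $\succ_a$ of the players. In each round it \emph{admits} an initial segment of this ranking, possibly empty.

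An \emph{event} is a round in which the set of active players, or the set admitted by some arm, changes. Round $1$ counts as an event. An \emph{instance} $I$ fixes all utilities and rankings and finitely many events, the last at time $t_*$. The market from $t_*$ on is the \emph{final market}. The setting of~\cite{CGZ26} corresponds to complete lists and arms that admit everyone.

A pair $(i,a)$ is acceptable if $a$ is on $i$'s list and admits $i$. A matching is \emph{stable} if all its pairs are acceptable and no acceptable pair prefer each other to their assigned outcomes. The POSM $m_t^*$ is the stable matching of round $t$ that every player weakly prefers to all others~\cite{GS62}. We use two classical facts.
\begin{enumerate}[label=(F\arabic*)]
\item All stable matchings of a market match the same players and the same arms~\cite{GS85}.
\item If one player's list is replaced by another list, the new POSM does not give that player an outcome that it prefers, under its original list, to its original POSM outcome~\cite{DF81,Rot82}.
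\end{enumerate}

\subsection{Decentralized Matching Protocol}

In each round, every active player proposes to one arm or abstains. Each arm accepts its best admitted proposer, if it has one. The accepted pairs form the realized matching $M_t$. A player observes only whether it was accepted. A \emph{protocol} $\Pi$ chooses a player's action from $K$, the player's utilities, its own history since arrival, and private randomness. There is no global clock, and events are not announced. Our own protocol never abstains.

\subsection{Performance Measurement}

The \emph{mismatch cost} $D(T;I)$ is the number of rounds $t\le T$ with $M_t\ne m_t^*$ when all players follow $\Pi$. Let $V_x(T;\sigma)$ be the expected total utility of player $x$ in rounds $1,\dots,T$ when it uses strategy $\sigma$ and the others follow $\Pi$. The strategy may depend on $I$, on $T$ and on the whole past of the execution. The \emph{gain} is
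\[
 \Gamma(T;I)=\sup_{x,\sigma}\,\bigl(V_x(T;\sigma)-V_x(T;\Pi)\bigr).
\]

\begin{definition}
A protocol is an \emph{ex-post equilibrium} if $\Gamma(T;I)=o(T)$ for every instance $I$.
\end{definition}

\section{Every Equilibrium Tracks the POSM}

\begin{theorem}[Uniqueness]\label{thm:unique}
If a randomized protocol is an ex-post equilibrium, then $\E[D(T;I)]=o(T)$ for every instance $I$.
\end{theorem}

To everyone else, a player who sits on one arm looks like a raised cutoff in a smaller market. By induction, every player can therefore secure its POSM utility. If some player obtained a better arm, the player it displaced would have to be compensated with a better arm too. We show that this cannot go on.

\begin{proof}
We use induction on the number $n$ of players in the final market. The case $n=0$ is trivial. For an instance with $n\ge1$ final players, let $m^*$ be the final POSM and $v_x\ge0$ the utility it gives player $x$. Let $f_T(x,a)$ be the expected fraction of the first $T$ rounds in which $x$ is matched to $a$.

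\emph{Step 1: every final player $x$ has $V_x(T;\Pi)\ge v_xT-o(T)$.}
If $v_x=0$, then $x$ can abstain. Otherwise put $a=m^*(x)$, and let $x$ follow $\Pi$ before $t_*$ and propose to $a$ from $t_*$ on. Define $I'$ from $I$ by removing $x$ from round $t_*$ on, and by letting $a$ admit, from that round on, exactly the players it ranks above $x$. With the same randomness, the other players receive the same feedback under the deviation in $I$ as under $\Pi$ in $I'$. In a round $t\ge t_*$, player $x$ is accepted in $I$ exactly when $a$ is unmatched in $I'$.

The matching $m^*\setminus\{(x,a)\}$ is stable in the final market of $I'$. By (F1), the POSM of that market leaves $a$ unmatched. It has $n-1$ players, so by induction $a$ is unmatched in all but $o(T)$ rounds in expectation. The deviation thus earns $v_xT-o(T)$, and the equilibrium property gives the claim.

Call $(x,b)$ \emph{excessive} if $x$ is a final player, $\mu_{x,b}>v_x$, and $\limsup_T f_T(x,b)>0$. If a final player is in no excessive pair, it obtains more than $v_x$ in only $o(T)$ rounds. Its utilities are distinct, so by Step 1 it also obtains less than $v_x$ in only $o(T)$ rounds. Hence, in expectation,
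\begin{equation}\label{eq:star}
\text{a final player in no excessive pair gets its $m^*$ outcome in all but $o(T)$ rounds.}
\end{equation}

\emph{Step 2: there are no excessive pairs.}
Suppose otherwise. Among the instances with $n$ final players and an excessive pair, choose $I$ to maximize the number of final players whose list has exactly one arm. Let $(x,b)$ be excessive in $I$. Then $b$ admits $x$ in the final market, so by stability $b=m^*(j)$ for some $j\ne x$. Since $x$ occupies $b$ in a non-vanishing fraction of the rounds, \eqref{eq:star} shows that $j$ is in an excessive pair $(j,b')$. In particular, $j$'s list contains two arms, $b$ and $b'$.

Let $\delta=\limsup_T f_T(j,b')>0$. Define $I''$ from $I$ by giving $j$ utility $1$ for $b'$ and distinct utilities in $(-\delta/2,0)$ for the other arms. In $I''$, player $j$ can run $\Pi$ with its old utilities. This reproduces the execution on $I$ and earns at least $(f_T(j,b')-\delta/2)T$. By the equilibrium property, following $\Pi$ in $I''$ earns $j$ at least $\delta T/2-o(T)$ for infinitely many $T$. Only $b'$ has positive utility, so $j$ is matched to $b'$ in a non-vanishing fraction of the rounds of $I''$. By (F2), $j$ is unmatched in the final POSM of $I''$. Thus $(j,b')$ is excessive in $I''$, which has one more single-arm list than $I$. This contradicts the choice of $I$.

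Step 2 and \eqref{eq:star} give $\E[D(T;I)]=o(T)$.
\end{proof}

The proof needs only three deviations: abstaining, sitting on one arm, and running the protocol with other utilities. It remains valid if the players share a clock. If $I$ has $t_*=1$, so does every instance constructed from it, and hence the theorem also holds within the class of static markets.

\section{Dynamic Matching with Strategic Players}

\subsection{The Persistent Deferred Acceptance Protocol}

\PDA{} has two integer parameters, $q\ge5K^2$ and $\lambda\ge1$. It also uses
\begin{equation}\label{eq:param}
 F=(2K^2+2)\lambda,\qquad U=(K+1)F+4,\qquad H=K^2U+1,\qquad B=5K^4.
\end{equation}
Each player divides its local time as follows. A \emph{frame} has $q$ rounds, with \emph{phases} $0,\dots,q-1$. A \emph{cycle} has $K$ frames, one belonging to each arm. An \emph{epoch} has $2H+\lambda q$ cycles, of which the last $H$ form the \emph{hold}. The number $R$ of rounds in an epoch satisfies $\lambda q^2\le R=O_K(\lambda q^2)$. In every frame, the two phases $a$ and $a+2K(a+1)$ are \emph{reserved} for arm $a$.

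Player $i$ keeps a \emph{pointer} $p_i\in\{1,\dots,\ell_i+1\}$. Its \emph{current arm} is the arm in position $p_i$ of its list, if $p_i\le\ell_i$. It has \emph{passed} the arms in earlier positions, and it \emph{claims} the passed arms and the current arm. It is \emph{hit} in a cycle if a proposal to its current arm is rejected during that cycle. For each arm $b$ it keeps a probe phase $\varphi_b$ and a counter $w_b$. Algorithm~\ref{alg} gives the rules.

\begin{algorithm}[ht]
\caption{Persistent Deferred Acceptance (\PDA) for player $i$}\label{alg}
\textbf{On arrival:} set $p_i=1$, set all $\varphi_b$ and $w_b$ to $0$, and begin an epoch.

\smallskip
\textbf{In a round at phase $r$ of the frame of arm $b$,} use the first rule that applies.
\begin{itemize}
\item \textsc{Claim}: if $r$ is reserved for a claimed arm, propose to that arm.
\item \textsc{Probe}: if $b$ is passed and $r=\varphi_b$, propose to $b$.
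\item \textsc{Sit}: propose to the current arm, or to the last arm of the list if $p_i=\ell_i+1$.
\end{itemize}
Afterwards, if $b$ is passed and $r=\varphi_b$, then $\varphi_b$ makes a \emph{step}, unless this round's proposal went to $b$ and was rejected. A step adds $1$ to $\varphi_b$ modulo $q$ and adds $1$ to $w_b$.

\smallskip
\textbf{At the end of a cycle outside the hold,} use the first rule that applies, if any. Here $a$ denotes the current arm.
\begin{itemize}
\item \textsc{Retreat}: if the cycle is not locked and $w_b\ge q$ for some passed arm $b$, make the best such arm current.
\item \textsc{Forced advance}: if hit in this cycle, and fewer than $B$ forced advances from $a$ have been made in this epoch, add $1$ to $p_i$, set $w_a=0$, and \emph{lock} the next $F$ cycles.
\item \textsc{Patient advance}: if hit in each of the last $\lambda$ cycles with $p_i$ unchanged, add $1$ to $p_i$ and set $w_a=0$.
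\end{itemize}
\textbf{After every $\lambda$-th cycle,} once these rules have been applied, set all $w_b$ to $0$.

\smallskip
\textbf{Throughout the hold,} $p_i=1$ and any lock is cancelled.
\end{algorithm}

\paragraph{Claims and probes.}
A player keeps re-applying to every arm it has passed. This gives the arms the memory they would have in a clearinghouse. In the second toy example, it prevents $h$ from settling at $b$. A probe sweeps through the phases and stops at a rejection. It cannot complete a sweep while a better player claims the arm, and a deviator cannot erase that player's proposals.

\paragraph{Patient and forced advances.}
A retreat leaves an arm empty for a few cycles, until the next claimant notices. A deviator could exploit this by repeatedly displacing a player and leaving. Patience limits how often this can happen. Patience alone, however, would let a deviator occupy an arm $a$ while pausing just often enough to keep its holder from advancing.

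Forced advances close this gap. If DA would not give $a$ to the deviator, then displacing a worse holder starts a chain of rejections that returns to $a$ with a better player. The lock lasts long enough for this chain to close, even if everyone else is patient. A closed chain sustains itself. The budget $B$ limits the cost of forced advances that do not close a chain, and we show that it never runs out where it is needed.

\paragraph{Holds.}
A closed chain also outlives the player who started it, and can leave a stable matching that is not player-optimal. In a hold, a player withdraws all claims but the first. It then re-enters the market as its last entrant. The holds of different players need not be simultaneous.

\subsection{Performance Upper Bounds}

\begin{theorem}[Mismatch and gain of \PDA]\label{thm:main}
On every instance with at most $S$ events in the first $T$ rounds,
\[
 D(T;I)=O_K\!\left(S\lambda q^2+\frac Tq\right),\qquad
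 \Gamma(T;I)=O_K\!\left(S\lambda q^2+\frac Tq+\frac T\lambda\right).
\]
For $\lambda\le T/S$ and $q=5K^2+\lceil(T/(\lambda S))^{1/3}\rceil$, these bounds are $O_K((\lambda S)^{1/3}T^{2/3})$ and $O_K((\lambda S)^{1/3}T^{2/3}+T/\lambda)$.
\end{theorem}

\begin{theorem}[Existence]\label{thm:equilibrium}
There is a deterministic protocol, given neither $S$ nor $T$, for which $D(T;I)$ and $\Gamma(T;I)$ are both $O(t_*\log T)+O_K(T^{3/4})$ on every instance and for all $T\ge2$. In particular, it is an ex-post equilibrium.
\end{theorem}

A \emph{segment} is an interval of rounds with no event after its first round. The next two lemmas hold from arbitrary local states at the start of a segment, with all variables in their ranges. Thus obedience remains optimal, up to the stated error, after any history of earlier deviations. The proofs are in Appendices~\ref{app:track} and~\ref{app:contain}.

\begin{lemma}[Tracking]\label{lem:track}
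If all active players follow \PDA{} in a segment of $L$ rounds, then $O_K(\lambda q^2+L/q)$ of its rounds are mismatched.
\end{lemma}

\begin{lemma}[Containment]\label{lem:contain}
Suppose all active players except $x$ follow \PDA{} in a segment of $L$ rounds. Whatever $x$ does, it is matched to an arm that it prefers to its POSM outcome in only $O_K(\lambda q^2+L/q+L/\lambda)$ of these rounds.
\end{lemma}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:equilibrium}]
A player that follows \PDA{} earns between $0$ and $1$ in every round, and earns its POSM utility in every round without a mismatch. A deviator earns at most $1$ in every round, and at most its POSM utility outside the rounds counted by Lemma~\ref{lem:contain}. So the gain within a segment is at most the sum of the bounds in the two lemmas. Summing over at most $S$ segments proves Theorem~\ref{thm:main}.

For Theorem~\ref{thm:equilibrium}, a player in its $n$-th round, where $2^k\le n<2^{k+1}$, runs \PDA{} with $\lambda=\lceil2^{k/4}\rceil$ and $q=5K^2+\lambda$. It restarts whenever $k$ changes. In a round $t\ge t_*$, every active player has $t-t_*<n\le t$. Hence the rounds $2^k+t_*\le t<2^{k+1}$ form a segment in which all players use the same parameters. This segment contributes $O_K(2^{3k/4})$ to both quantities. The remaining rounds of $[2^k,2^{k+1})$ contribute at most $t_*$. Summing over $k\le\log_2T$ completes the proof.
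\end{proof}

\section{Lower Bounds and Optimality}

\begin{theorem}[Necessary mismatch and gain]\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds for all $K\ge2$, $S\ge3$ and $T\ge16S$, and for every randomized protocol, even one tuned to $S$ and $T$.
\begin{enumerate}[label=(\roman*)]
\item Some instance with at most $S$ events has $\E[D(T;I)]\ge cS^{1/3}T^{2/3}$.
\item Some instance with at most three events has $\Gamma(T';I)\ge cT^{2/3}$ for some $T'\le T$.
\end{enumerate}
\end{theorem}

\paragraph{Proof ideas.}
Two players each hold the other's favorite arm, and each arm admits only its holder. Then both cutoffs drop, so the players should swap. Neither notices until both are away from their own arms in the same round. They have never been able to hear each other, so their clocks are unrelated. If each is away in a fraction $\varepsilon$ of the rounds, this takes about $\varepsilon^{-2}$ rounds. The cost over $L$ rounds is therefore at least of order $\varepsilon L+\varepsilon^{-2}$, which is $\Omega(L^{2/3})$. The full proof is in Appendix~\ref{app:lower}.

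For fixed $K$, Theorem~\ref{thm:main} with $\lambda=1$ matches part (i). Table~\ref{tab} shows how the cost changes as the protocol is made harder to manipulate.

\begin{table}[ht]
\centering
\begin{tabular}{@{}lll@{}}
\toprule
Patience $\lambda$ & Mismatch cost & Gain from deviation\\
\midrule
$1$ & $S^{1/3}T^{2/3}$ (optimal) & no guarantee\\
$\lfloor(T/S)^{3\varepsilon}\rfloor$, $0<\varepsilon<1/12$ & $S^{1/3-\varepsilon}T^{2/3+\varepsilon}$ & $S^{3\varepsilon}T^{1-3\varepsilon}$\\
$\lfloor(T/S)^{1/4}\rfloor$ & $S^{1/4}T^{3/4}$ & $S^{1/4}T^{3/4}$\\
\bottomrule
\end{tabular}
\caption{Guarantees of \PDA, up to factors polynomial in $K$.}\label{tab}
\end{table}

\appendix

\section{Analysis of \PDA}

Fix a segment. The \emph{obedient} players are all active players in Lemma~\ref{lem:track}, and all except $x$ in Lemma~\ref{lem:contain}. Let $\M$ be the market that they form with the arms, and let $p(t)$ be the vector of their pointers in round $t$. An obedient player proposes only to arms that it claims. An interval of the segment is \emph{quiet} if no obedient player is in its hold during the interval. A duration of ``$k$ cycles'' means $kKq$ consecutive rounds, not necessarily aligned with any player's clock.

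\subsection{Pointer Vectors and Stable Matchings}

A pointer vector $y$ \emph{obstructs} $(i,a)$ if $a$ does not admit $i$, or if some $j\succ_a i$ claims $a$ under $y$. Let $\Phi(y)_i$ be the position of the first arm $a$ on $i$'s list such that $y$ does not obstruct $(i,a)$, or $\ell_i+1$ if there is none. The map $\Phi$ is monotone in the coordinatewise order.

Its fixed points are exactly the stable matchings, with each player matched to its current arm. Indeed, at a fixed point the best admitted claimant of an arm is unobstructed and so has that arm as its current arm, while all other claimants have passed it. This is a stable matching. Conversely, a stable matching obstructs every passed arm and no current arm.

The least fixed point $p^*$ is the POSM of $\M$. It is reached by the \emph{DA sequence}: start from the all-ones vector, and repeatedly increase the pointer of a player whose current arm is obstructed. This takes at most $K^2$ increases. The greatest fixed point is reached by at most $K^2$ applications of $\Phi$ to the largest vector.

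\begin{lemma}[Re-entry]\label{lem:reentry}
Let $\M_i$ be $\M$ with $i$'s list cut down to its first arm, and let $Z$ be a stable matching of $\M_i$. Then $\M$ has a stable matching $Y$ that gives $i$ its POSM outcome and gives every $j\ne i$ an outcome no better than $Z(j)$.
\end{lemma}

\begin{proof}
Let $M$ be the POSM of $\M$, and let $A$ be the set of players $j\ne i$ who strictly prefer $M(j)$ to $Z(j)$. Take $j\in A$ and $b=M(j)$. Since $Z$ is stable, it matches $b$ to some $j'\succ_b j$. Since $M$ is stable, $j'$ strictly prefers $M(j')$ to $b$. So $b$ is not the first arm of $j'$, which gives $j'\ne i$ and $j'\in A$. The map $j\mapsto j'$ is injective, so $M(A)=Z(A)$, and every arm in this set prefers its $Z$-partner.

Let $Y$ agree with $Z$ on $A$ and with $M$ elsewhere. It is a matching with the required outcomes. Every arm weakly prefers $Y$ to $M$, so no player outside $A$ is in a blocking pair. Suppose $j\in A$ prefers an arm $b$ to $Z(j)$, and $b$ admits $j$. Then $Z$ matches $b$ to some $j'\succ_b j$. If $j'\in A$, then so does $Y$. Otherwise $j'$ weakly prefers $b$ to $M(j')$, also when $j'=i$. By the stability of $M$, arm $b$ then has an $M$-partner at least as good as $j'$. In both cases $(j,b)$ does not block $Y$.
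\end{proof}

\begin{lemma}[Chain of holders]\label{lem:chain}
In the setting of Lemma~\ref{lem:contain}, let $a$ be an arm that admits $x$ and that $x$ prefers to its POSM outcome. There are fixed points $p^*=y^1\le\dots\le y^s$ of $\Phi$, with $s\le K$, that match $a$ to players $h_1,\dots,h_s$ such that $h_s\succ_a x$ and the following holds. For $r<s$, the vector $y^{r+1}$ is the least fixed point of the market $\M^{r+1}$ in which $a$ admits only the players above $h_r$, and $h_r$ has passed $a$ under $y^{r+1}$.
\end{lemma}

\begin{proof}
Let $N$ be the POSM of $\M$ modified so that $a$ admits only the players above $x$. Then $N$ matches $a$. Otherwise $N\cup\{(x,a)\}$ would be stable in the full market with $x$ listing only $a$. By (F1), the POSM of that market would give $a$ to $x$, contradicting (F2).

Let $\M'$ be $\M$, or any market obtained from $\M$ by raising the cutoff of $a$ while still admitting everyone above $x$. The matching $N$ is stable in $\M'$, since its partner of $a$ is above $x$. By (F1), the POSM of $\M'$ matches $a$. That partner of $a$ is above all excluded players, so this POSM is also stable in $\M$.

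Start with $\M^1=\M$. Let $y^r$ be the POSM of $\M^r$ and $h_r$ its partner of $a$. Stop if $h_r\succ_a x$, and otherwise define $\M^{r+1}$ as in the statement. The partners strictly improve, so $s\le K$. Raising a cutoff only adds obstructions, so $y^{r+1}\ge y^r$. Finally, $h_r$ is not admitted by $a$ in $\M^{r+1}$, so it has passed $a$ under $y^{r+1}$.
\end{proof}

\subsection{Movement of the Pointers}

The lemmas of this subsection hold whatever $x$ does. Say that $(i,a)$ is \emph{steadily obstructed} in an interval $J$ if $a$ does not admit $i$, or if one fixed obedient player $j\succ_a i$ claims $a$ throughout $J$.

\begin{lemma}[Claims are visible]\label{lem:witness}
Suppose $(i,a)$ is steadily obstructed in $J$. Then $i$ is hit in each of its cycles that lies in $J$ and has $a$ as current arm. Moreover, $i$'s phase $\varphi_a$ makes fewer than $q$ steps in $J$.
\end{lemma}

\begin{proof}
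We find a phase $r$ of $i$, reserved for no arm other than $a$, at which every proposal of $i$ to $a$ in $J$ is rejected. If $a$ does not admit $i$, take $r=a$. Otherwise $j$ proposes to $a$ at two phases $z,z'$ of $i$'s frames, with $z'-z\equiv2K(a+1)\pmod q$. Suppose both are reserved, for arms $e$ and $e'$. Reserved phases are below $3K^2$ and $q\ge5K^2$, so $z'-z=2K(a+1)$ as integers. Reducing modulo $2K$ gives $e=e'$. Then $z'-z=2K(e+1)$, so $e=a$. Hence one of $z,z'$ can serve as $r$.

If $a$ is current, then $i$ proposes to $a$ at phase $r$ of the frame of $a$, and is hit. If $a$ is passed and $\varphi_a=r$, then $i$ again proposes to $a$ in that round, so $\varphi_a$ does not step from $r$. Any $q$ consecutive steps would include a step from $r$.
\end{proof}

In particular, once $w_a$ has been set to $0$ in $J$, player $i$ cannot retreat to $a$ for the rest of $J$.

\begin{lemma}[Moving down]\label{lem:down}
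Let $J$ be quiet.
\begin{enumerate}[label=(\roman*)]
\item If $i$ claims $a$ throughout $J$ and $(i,a)$ is steadily obstructed in $J$, then $i$ has passed $a$ in every round of $J$ after the first $2\lambda$ cycles.
\item If $y$ is a fixed point of $\Phi$ and $p(t)\ge y$ for $\lambda+1$ cycles in $J$, then $p(t)\ge y$ for the rest of $J$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The counter $w_a$ is set to $0$ within the first $\lambda$ cycles. Afterwards $i$ does not retreat to $a$, by Lemma~\ref{lem:witness}. It does not retreat to a better arm either, since it claims $a$ throughout. While $a$ is current, $i$ is hit in every cycle, so it advances within $\lambda$ more cycles.

(ii) A first violation would be a retreat of some player $i$ to an arm $b$ that it has passed under $y$. Since $y$ obstructs $(i,b)$, this pair is steadily obstructed from the start of the $\lambda+1$ cycles until the retreat. The counter $w_b$ is set to $0$ during their first $\lambda$ cycles. This contradicts Lemma~\ref{lem:witness}.
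\end{proof}

\begin{lemma}[Chains close]\label{lem:close}
Let $W$ be a window of $F$ cycles in a quiet interval $J$.
\begin{enumerate}[label=(\roman*)]
\item We have $p(t)\ge p^*$ from the last round of $W$ to the end of $J$.
\item In the notation of Lemma~\ref{lem:chain}, let $r<s$. If $h_r$ has passed $a$ throughout $W$, then $p(t)\ge y^{r+1}$ from the last round of $W$ to the end of $J$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $z^0,z^1,\dots$ be the DA sequence of $\M$ for (i), and of $\M^{r+1}$ for (ii). We show by induction that $p(t)\ge z^k$ in $W$ after its first $2\lambda k$ cycles. Suppose this holds for $k$, and $z^{k+1}$ moves player $i$ past arm $b$. Then $i$ claims $b$ in the remainder of $W$.

If $z^k$ obstructs $(i,b)$ in $\M$, the pair is steadily obstructed there and Lemma~\ref{lem:down}(i) applies. Otherwise we are in case (ii), $b=a$, and $i$ is $h_r$ or is ranked below $h_r$ by $a$. If $i=h_r$, it has passed $a$ by assumption. If not, the claim of $h_r$ steadily obstructs $(i,a)$, and Lemma~\ref{lem:down}(i) applies again.

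The sequence ends after at most $K^2$ increases, at a fixed point of $\Phi$. At least $F-2\lambda K^2\ge\lambda+1$ cycles of $W$ remain, so Lemma~\ref{lem:down}(ii) finishes the proof.
\end{proof}

\begin{lemma}[Moving up]\label{lem:up}
Suppose $(i,a)$ is acceptable and no player $j\succ_a i$ proposes to $a$ during an interval $J$, which need not be quiet.
\begin{enumerate}[label=(\roman*)]
\item If $i$ has passed $a$ throughout two consecutive cycles of its own in $J$, and the second is not locked, then at the end of the second it retreats to $a$ or to a better arm.
\item In every round of $J$ after the first $U$ cycles, $i$ has not passed $a$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) No proposal of $i$ to $a$ is rejected. In the first cycle, $\varphi_a$ steps to the end of the frame of $a$ and becomes $0$. In the second it makes $q$ steps, so $w_a\ge q$ at the end of that cycle.

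(ii) Player $i$ cannot advance from $a$ at the end of a cycle that lies in $J$. So it suffices to show that it does not stay past $a$ from the start of its first such cycle until $U$ cycles of $J$ have elapsed. A hold would put its pointer at $1$. A run of locked cycles contains no retreat, so it is produced by at most $K$ forced advances and possibly one lock inherited from the initial state. Its length is therefore at most $(K+1)F$. Hence one of the cycles numbered $2,\dots,(K+1)F+2$ of $i$ in $J$ is unlocked, and (i) applies.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:track}}\label{app:track}

\paragraph{The pointers are eventually at most $p^*$.}
Each player $i$ completes a full hold within the first $2R$ rounds of the segment. During this hold it claims only its first arm, just as in $\M_i$. Let $\Phi_i$ be the map $\Phi$ of the market $\M_i$.

Suppose that, from some round to the end of the hold, $p_j(t)\le z_j$ for all $j\ne i$, where $z$ is a pointer vector of $\M_i$. If $\Phi_i(z)_j\le\ell_j$, then the arm in that position admits $j$, and no better player claims it. By Lemma~\ref{lem:up}(ii), $p_j(t)\le\Phi_i(z)_j$ from $U$ cycles later to the end of the hold. Starting with the largest vector, after $K^2U=H-1$ cycles the pointers of the players $j\ne i$ are bounded by the greatest fixed point of $\Phi_i$. By Lemma~\ref{lem:reentry}, there is thus a fixed point $y$ of $\Phi$ with $y_i=p^*_i$ and $p(t)\le y$ during the last cycle of the hold.

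This bound persists to the end of the segment. A first violation would be an advance of some player $j$ from its current arm under $y$. That requires a hit in the cycle just ended, throughout which $p(t)\le y$. But $y$ does not obstruct that pair, so there was no hit. Hence $p_i(t)\le p_i^*$ after the hold. Applying this to every $i$ gives $p(t)\le p^*$ after the first $2R$ rounds.

\paragraph{Counting mismatches.}
At most $K(L/R+2)$ holds meet the segment, so there are $O_K(L/R+1)$ maximal quiet intervals after the first $2R$ rounds. By Lemma~\ref{lem:close}(i), $p(t)=p^*$ in each of them after its first $F$ cycles. The holds and these initial cycles occupy $O_K(\lambda q(L/R+1))$ rounds.

While $p(t)=p^*$, the POSM is realized in every round in which all players use \textsc{Sit}. In each frame, a player makes at most $2K$ claims and at most one rejected probe. Every accepted probe causes a step, and every passed pair is steadily obstructed. By Lemma~\ref{lem:witness}, there are fewer than $K^2q$ accepted probes per quiet interval while $p(t)=p^*$. The total number of mismatched rounds is therefore
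\[
 2R+O_K\bigl(\lambda q(L/R+1)+L/q\bigr)=O_K(\lambda q^2+L/q).\tag*{$\square$}
\]

\subsection{Proof of Lemma~\ref{lem:contain}}\label{app:contain}

Discard the first $R$ rounds. Every remaining round then lies, for each obedient player, in an epoch that began within the segment. Call a round \emph{regular} if every obedient player uses \textsc{Sit} in it and none is in a hold or a locked cycle.

\paragraph{Few rounds are irregular.}
A player makes at most $KB$ forced advances per epoch, and its patient advances are at least $\lambda$ cycles apart. It makes at most $K$ more retreats than advances. So the total number of pointer moves, including those caused by holds, is
\begin{equation}\label{eq:moves}
 O_K\bigl(L/(\lambda q)+1\bigr).
\end{equation}
Holds and locked cycles occupy $O_K(\lambda q(L/R+1))$ rounds. Claims and rejected probes occupy $O_K(L/q+1)$ rounds.

It remains to count accepted probes in unlocked cycles. If $w_b\ge q$ at the end of an unlocked cycle, then $b$ ceases to be passed, and $w_b$ is set to $0$ before $b$ is passed again. So a player makes fewer than $2q$ such probes of $b$ between two successive resets of $w_b$. Resets occur only at advances and once per $\lambda$ cycles, so \eqref{eq:moves} also bounds their number. Altogether, $O_K(\lambda q+L/q+L/\lambda)$ rounds are irregular.

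Now fix an arm $a$ that admits $x$ and that $x$ prefers to its POSM outcome, and take $y^r$ and $h_r$ from Lemma~\ref{lem:chain}. We bound the number of regular rounds in which $a$ accepts $x$.

\paragraph{The relevant budgets never run out.}
Let $r<s$, and consider the part of an epoch of $h_r$ that lies in the segment, where the epoch began within the segment. Between two consecutive forced advances from $a$, player $h_r$ stays past $a$ for at least $F$ cycles and then returns to $a$. If the gap between the two advances were quiet, Lemma~\ref{lem:close}(ii) would keep $h_r$ past $a$ throughout the gap. So every such gap meets the hold of another player.

At most $2K$ such holds meet the epoch. The gaps are disjoint and each lasts at least $F$ cycles, so one hold meets at most $H/F+2$ of them. By \eqref{eq:param}, $H/F\le K^3+K^2+2$. The number of forced advances from $a$ is thus at most
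\[
 2K(K^3+K^2+4)+1<5K^4=B .
\]
Consequently, every advance of $h_r$ from $a$ is forced. Moreover, a hit at $a$ outside the hold causes such an advance unless $h_r$ retreats.

\paragraph{Before a better player claims $a$.}
Fix a maximal quiet interval $J$. Let $\tau_r$ be the first round of $J$ from which $p(t)\ge y^r$ holds to the end of $J$, or the round after $J$ if there is none. These times are non-decreasing in $r$. By Lemma~\ref{lem:close}(i), at most $F$ cycles of $J$ precede $\tau_1$.

For $r<s$, consider the stage $[\tau_r,\tau_{r+1})$. In it $h_r$ claims $a$ and never retreats to a better arm. If $a$ accepts $x$ in a regular round of the stage, then either $h_r$ has passed $a$, or it sits at $a$ and is hit. By Lemma~\ref{lem:close}(ii), the stage ends once $h_r$ has been past $a$ for $F$ consecutive cycles. So an initial run of rounds in which it has passed $a$ lasts at most $F$ cycles. Once $a$ is current, the first hit leads to a forced advance within one cycle, and any forced advance ends the stage within $F$ more cycles. Hence $a$ accepts $x$ in at most $2F+1$ cycles' worth of regular rounds of the stage.

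There are fewer than $K$ such stages and $O_K(L/R+1)$ maximal quiet intervals. The rounds before $\tau_s$ therefore contribute $O_K(\lambda q(L/R+1))$ in total.

\paragraph{After a better player claims $a$.}
From $\tau_s$ to the end of $J$, player $h_s\succ_a x$ claims $a$. Cut this interval into pieces at every pointer move. In one piece, let $j$ be the best obedient claimant of $a$. Then $j\succ_a x$, so $a$ admits $j$, and no better player proposes to $a$.

If $a$ is the current arm of $j$, then $j$ takes $a$ in every regular round. If $j$ has passed $a$, then by Lemma~\ref{lem:up}(i) all its complete cycles in the piece, except possibly the first and the last, are locked. The piece then contains at most four cycles' worth of regular rounds. By \eqref{eq:moves}, the pieces of all quiet intervals together contribute $O_K(L/\lambda+q)$.

Adding the discarded rounds and the irregular rounds, and summing over at most $K$ arms $a$, gives $O_K(\lambda q^2+L/q+L/\lambda)$.\hfill$\square$

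\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We use two arms $a$ and $b$. All other arms admit nobody and have negative utility. Player $u$ has utility $1$ for $b$ and $1/2$ for $a$. Player $v$ has utility $1$ for $a$ and $1/2$ for $b$. The rankings are $u\succ_a v$ and $v\succ_b u$. In the \emph{closed} market, $a$ admits only $u$ and $b$ admits only $v$. In the \emph{open} market, both arms admit both players, and the POSM is $\{(u,b),(v,a)\}$.

Say that $u$ is \emph{away} if it does not propose to $a$, and that $v$ is away if it does not propose to $b$. In the closed market, neither player affects the other's feedback, so their behaviors are independent. Let $\alpha_n$ and $\beta_n$ be the probabilities that $u$ and $v$, respectively, are away in their $n$-th round there.

\paragraph{One block.}
Let $L\ge16$ be even, and put $\theta=L^{2/3}/6$ and $\tau=\lceil L^{2/3}\rceil$. Then $\tau\le L/2$ and $\tau\le2L^{2/3}$. We find an instance with at most three events and expected mismatch cost at least $\theta$ in its first $L$ rounds. We also find one with gain at least $\theta/2$ at some horizon up to $L$.

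Suppose $\sum_{n\le L}\alpha_n\ge\theta$, and let $u$ be alone in the closed market. Every round in which it is away is mismatched, and it gains at least $\theta/2$ by always proposing to $a$. The case $\sum_{n\le L}\beta_n\ge\theta$ is symmetric. So assume that both sums are below $\theta$.

The interval $(L/2,L]$ contains at least $L/(4\tau)$ disjoint windows of $\tau$ rounds. One of them, $W$, has $\sum_{t\in W}\alpha_t\le4\tau\theta/L$. Let $u$ arrive in round $1$ and $v$ in round $1+d$. Averaging over $0\le d<L/2$ gives a delay $d$ with
\[
 \sum_{t\in W}\alpha_t\beta_{t-d}\le\frac{4\tau\theta}{L}\cdot\frac{2\theta}{L}\le\frac49 .
\]
Thus, in the closed market, with probability at least $1/2$ there is no round of $W$ in which both players are away.

Let $I$ be the instance in which the market opens in the first round of $W$. If $u$ proposes to $a$ or $v$ proposes to $b$, then both players receive the same feedback in the open market as in the closed one. So with probability at least $1/2$, in every round of $W$ either $u$ is matched to $a$ or $v$ is matched to $b$. The expected mismatch cost of $I$ is therefore at least $\tau/2\ge\theta$. On the same event $u$ never gets $b$ in $W$, so its expected utility in $W$ is at most $3\tau/4$.

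For the gain, take the last round of $W$ as the horizon. Let $I_v$ be $I$ without $u$, and let $N$ be the expected number of rounds of $W$ in which $v$ does not propose to $a$ in $I_v$. By proposing to $a$ throughout $W$, player $v$ gains at least $N/2$ in $I_v$. In $I$, let $u$ deviate by proposing to $b$ throughout $W$. Since $v\succ_b u$, player $v$ receives the same feedback as in $I_v$. So $u$ gets $b$ in at least $\tau-N$ rounds in expectation, and gains at least $\tau/4-N$. One of the two gains is at least $\tau/12\ge\theta/2$. Taking $L=2\lfloor T/2\rfloor$ proves (ii).

\paragraph{Many blocks.}
Put $k=\lfloor S/3\rfloor$ and $L=2\lfloor T/(2k)\rfloor$, so that $L\ge16$ and $L\ge T/(2k)$. Concatenate $k$ copies of the first $L$ rounds of the instance with mismatch cost at least $\theta$. At the start of each block, replace all players by new ones and close the market. Arm $a$ ranks all copies of $u$ above all copies of $v$, and arm $b$ does the opposite. New players have no history, so every block has the same expected cost. There are at most $3k\le S$ events, and the expected mismatch cost is at least $kL^{2/3}/6=\Omega(S^{1/3}T^{2/3})$. This proves (i).\hfill$\square$

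\begin{thebibliography}{LRMJ21}
\small
\bibitem[AB94]{AB94} J.~Alcalde and S.~Barber\`a. Top dominance and the possibility of strategy-proof stable solutions to matching problems. \emph{Economic Theory}, 4, 1994.
\bibitem[Ada00]{Ada00} H.~Adachi. On a characterization of stable matchings. \emph{Economics Letters}, 68, 2000.
\bibitem[APR09]{APR09} A.~Abdulkadiro\u{g}lu, P.~A. Pathak, and A.~E. Roth. Strategy-proofness versus efficiency in matching with indifferences: Redesigning the NYC high school match. \emph{American Economic Review}, 99, 2009.
\bibitem[BKO12]{BKO12} M.~Bradonji\'c, E.~Kohler, and R.~Ostrovsky. Near-optimal radio use for wireless network synchronization. \emph{Theoretical Computer Science}, 453, 2012.
\bibitem[BR02]{BR02} Y.~Blum and U.~G. Rothblum. ``Timing is everything'' and marital bliss. \emph{Journal of Economic Theory}, 103, 2002.
\bibitem[BT04]{BT04} R.~I. Brafman and M.~Tennenholtz. Efficient learning equilibrium. \emph{Artificial Intelligence}, 159, 2004.
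\bibitem[CGZ26]{CGZ26} J.~Chen, M.~Gao, and Z.~Zhang. Decentralized dynamic stable matching. arXiv:2610.41912, 2026.
\bibitem[DF81]{DF81} L.~E. Dubins and D.~A. Freedman. Machiavelli and the Gale--Shapley algorithm. \emph{American Mathematical Monthly}, 88, 1981.
\bibitem[Erd14]{Erd14} A.~Erdil. Strategy-proof stochastic assignment. \emph{Journal of Economic Theory}, 151, 2014.
\bibitem[FL89]{FL89} D.~Fudenberg and D.~K. Levine. Reputation and equilibrium selection in games with a patient player. \emph{Econometrica}, 57, 1989.
\bibitem[FNY25]{FNY25} A.~Ferdowsian, M.~Niederle, and L.~Yariv. Strategic decentralized matching: The effects of information frictions. Working paper, 2025.
\bibitem[GHT23]{GHT23} Y.~A. Gonczarowski, O.~Heffetz, and C.~Thomas. Strategyproofness-exposing mechanism descriptions. In \emph{EC}, 2023.
\bibitem[GNO24]{GNO24} N.~Gui\~naz\'u, P.~Neme, and J.~Oviedo. Dynamic matching games: Stationary equilibria under varying commitments. arXiv:2411.19372, 2024.
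\bibitem[GS62]{GS62} D.~Gale and L.~S. Shapley. College admissions and the stability of marriage. \emph{American Mathematical Monthly}, 69, 1962.
\bibitem[GS85]{GS85} D.~Gale and M.~Sotomayor. Some remarks on the stable matching problem. \emph{Discrete Applied Mathematics}, 11, 1985.
\bibitem[HM05]{HM05} J.~W. Hatfield and P.~R. Milgrom. Matching with contracts. \emph{American Economic Review}, 95, 2005.
\bibitem[HW11]{HW11} G.~Haeringer and M.~Wooders. Decentralized job matching. \emph{International Journal of Game Theory}, 40, 2011.
\bibitem[KL24]{KL24} F.~Kong and S.~Li. Improved bandits in many-to-one matching markets with incentive compatibility. In \emph{AAAI}, 2024.
\bibitem[Liu23]{Liu23} C.~Liu. Stability in repeated matching markets. \emph{Theoretical Economics}, 18, 2023.
\bibitem[LRMJ21]{LRMJ21} L.~T. Liu, F.~Ruan, H.~Mania, and M.~I. Jordan. Bandit learning in decentralized matching markets. \emph{Journal of Machine Learning Research}, 22, 2021.
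\bibitem[MW71]{MW71} D.~G. McVitie and L.~B. Wilson. The stable marriage problem. \emph{Communications of the ACM}, 14, 1971.
\bibitem[Rot82]{Rot82} A.~E. Roth. The economics of matching: Stability and incentives. \emph{Mathematics of Operations Research}, 7, 1982.
\bibitem[SBS21]{SBS21} A.~Sankararaman, S.~Basu, and K.~A. Sankararaman. Dominate or delete: Decentralized competing bandits in serial dictatorship. In \emph{AISTATS}, 2021.
\end{thebibliography}

\end{document}
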